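# A SHORT PROOF OF THE CHARACTERIZATION OF LOCAL NON-GLOBAL MINIMIZERS OF A QUADRATIC FUNCTION WITH ONE QUADRATIC CONSTRAINT UNDER JOINT POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function subject to one quadratic inequality, assuming that the matrices $A$ and $B$ of the two functions satisfy $A+\hat\lambda B\succ0$ for some real $\hat\lambda$. Taati and Salahi proved that, at a local non-global minimizer, the Hessian of the Lagrangian is nonsingular with exactly one negative eigenvalue, and the multiplier is a root of the secular function at which the derivative is nonnegative. We give a short proof of this theorem in its later, stronger form with a positive derivative. The proof examines short chords of the constraint surface and needs no second-order or global optimality theorem. Under the same assumption, it also leads to a short proof of the theorem of Ai, Zhang and Yuan that there are at most two local non-global minimizers.

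**Key words.** quadratically constrained quadratic optimization, generalized trust-region subproblem, local non-global minimizer, secular function

**AMS subject classifications.** 90C20, 90C26, 90C46

## 1. Introduction.

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, $a,b\in\mathbb R^n$ and $\beta\in\mathbb R$. This paper concerns the problem

$$
\begin{aligned}
\min\quad & q(x):=x^TAx+2a^Tx\\
& g(x):=x^TBx+2b^Tx+\beta\le 0 .
\end{aligned}\tag{1.1}
$$

A local minimizer is called non-global if some feasible point has a smaller objective value. Such points matter when further constraints cut off the global minimizers of (1.1), because they then become candidates for the solution of the new problem.

The case of a ball constraint is the trust-region subproblem (TRS). Martínez [4] located the multiplier of a local non-global minimizer of TRS and showed that there is at most one such point. Wang and Xia [8] proved that this point satisfies the second-order sufficient condition.

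Taati and Salahi [5] extended the analysis of Martínez to (1.1), assuming the Slater condition and $A+\hat\lambda B\succ0$ for some $\hat\lambda\in\mathbb R$. Their main result [5, Lemma 3.2, Theorems 3.7 and 3.8] concerns the multiplier $\lambda^*$ of a local non-global minimizer. It says that $\lambda^*$ lies in one of two open intervals determined by the pencil $A+\lambda B$, and that $\varphi(\lambda^*)=0$ and $\varphi'(\lambda^*)\ge0$, where $\varphi$ is the secular function (2.1). Their proof uses the S-lemma, Moré's characterization of global minimizers and the second-order necessary condition. It excludes two endpoints by computing a fourth derivative, and it finds the sign of $\varphi'$ from the determinant of a reduced Hessian.

Wang, Song and Xia [6] strengthened the conclusion to $\lambda^*>0$ and $\varphi'(\lambda^*)>0$. They showed that the second-order sufficient condition is necessary, by a case analysis involving the implicit function theorem and third derivatives along feasible curves. The simplest earlier proof of that fact known to us is due to Ai, Zhang and Yuan [2, Section 2]. They start from the second-order necessary condition and the one-negative-eigenvalue lemma of [5], which rests on Moré's theorem. They then solve the constraint by radicals in the plane spanned by a degenerate tangent vector and an eigenvector, and select a branch on which $q$ decreases. The passage to a secular function is a separate computation with a reduced Hessian in eigenvector coordinates.

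We prove the theorem of Taati and Salahi, with the strict inequalities of [6], assuming only $A+\hat\lambda B\succ0$. The only result quoted from optimization is the first-order Karush–Kuhn–Tucker (KKT) theorem. The main observation is that local minimality makes the Hessian form of the Lagrangian nonnegative on all short chords of the surface $g=0$ that start at the minimizer. The directions of these chords are dense in a full neighborhood of each tangent vector $v$ with $v^TBv\neq0$. If the form were nonpositive at $v$, then $v$ would be an unconstrained local minimizer of the form, and the form would be positive semidefinite. This single step replaces the second-order necessary condition, the preliminary eigenvalue count and the analysis of curves. One orthogonal decomposition then gives the nonsingularity, the inertia and the sign of $\varphi'$ together.

Our contribution lies in the proofs, since the results are known or follow directly from known ones. Two ingredients of the main proof also appear in earlier work. The argument for regularity in Lemma 2.1 is that of [2, Lemma 2.4]. Parametrizing a quadric by the lines through one of its points is classical, and Wu and Xia [9, Section 2.1] use it to show that the Hessian of the Lagrangian is positive semidefinite at a regular *global* minimizer on a quadric with $B\ne0$. Lemma 3.1 is a local counterpart of their argument. For local non-global minimizers, [9] relies on [2].

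Section 2 contains the assumption and the first-order facts, and Section 3 completes the proof of the main theorem. The next two sections give consequences. Section 4 recovers the link with generalized eigenvalues found in [5]. Section 5 proves the bound of [2] on the number of local non-global minimizers and the converse of the main theorem.

**Notations:** We write $M\succ0$ ($M\succeq0$) if the symmetric matrix $M$ is positive definite (semidefinite), and $M\succeq N$ if $M-N\succeq0$. We call $M$ positive definite on a subspace $T$ if $v^TMv>0$ for all nonzero $v\in T$. For $p\in\mathbb R^n$, we put $p^\perp=\{v: p^Tv=0\}$. Statement numbers in [2, 5, 6] refer to the preprint versions.

## 2. Setting and first-order conditions.

### 2.1. Assumption.

We work under the following hypothesis of [5].

**Assumption 1.** The matrix $P:=A+\hat\lambda B$ is positive definite for some $\hat\lambda\in\mathbb R$.

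We do not assume the Slater condition, that $\hat\lambda\geq 0$, or that (1.1) is bounded below.

Let $\ell_1\ge\ell_2\ge\cdots$ be the roots of $\det(A+\lambda B)$ below $\hat\lambda$, and let $u_1\le u_2\le\cdots$ be the roots above $\hat\lambda$, counted with multiplicity. A missing $\ell_i$ is taken to be $-\infty$ and a missing $u_i$ to be $+\infty$. These are the numbers so denoted in [5]. Put

$$\mathcal I=(\ell_2,\ell_1)\cup(u_1,u_2).$$

Then *$\lambda\in\mathcal I$ if and only if $A+\lambda B$ is nonsingular with exactly one negative eigenvalue.* Indeed, let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $P^{-1/2}BP^{-1/2}$. The matrix $A+\lambda B$ is congruent to the diagonal matrix with entries $1+(\lambda-\hat\lambda)\sigma_i$. All entries are positive at $\hat\lambda$. As $\lambda$ moves away from $\hat\lambda$, one entry turns negative for each root passed.

Wherever $A+\lambda B$ is nonsingular, define

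$$x(\lambda)=-(A+\lambda B)^{-1}(a+\lambda b),\qquad \varphi(\lambda)=g(x(\lambda)).\tag{2.1}$$

Differentiating $(A+\lambda B)x(\lambda)=-(a+\lambda b)$ gives $(A+\lambda B)x'(\lambda)=-(Bx(\lambda)+b)$. Hence

$$\varphi'(\lambda)=-2\,(Bx(\lambda)+b)^T(A+\lambda B)^{-1}(Bx(\lambda)+b).\tag{2.2}$$

### 2.2. Necessary conditions.

Suppose that $x^*$ and $\lambda^*$ satisfy

$$g(x^*)=0,\qquad (A+\lambda^*B)x^*=-(a+\lambda^*b).\tag{2.3}$$

For such a pair we always write

$$H=A+\lambda^*B,\qquad p=Bx^*+b .$$

Expanding $g$ and $q+\lambda^*g$ at $x^*$ gives, for all $y\in\mathbb R^n$,

$$g(x^*+y)=2p^Ty+y^TBy,\qquad q(x^*+y)-q(x^*)=y^THy-\lambda^*g(x^*+y).\tag{2.4}$$

The KKT theorem [3, Chapter 4] states that a local minimizer $x^*$ of (1.1) with $g(x^*)=0$ and $Bx^*+b\ne0$ satisfies (2.3) for some $\lambda^*\ge0$. We also use the following elementary fact.

**(F)** *An unconstrained local minimizer of a polynomial of degree at most two is a global minimizer.*

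This holds because, along every line through the minimizer, the polynomial has the form $c+\alpha t^2$ with $\alpha\ge0$.

**LEMMA 2.1.** *Let $x^*$ be a local non-global minimizer of (1.1). Then $Bx^*+b\neq0$, and (2.3) holds for a unique $\lambda^*$. Moreover, $H\not\succeq0$ and $\lambda^*>0$.*

*Proof.* Choose a feasible point $x^*+w$ with $q(x^*+w)<q(x^*)$. By (F), $t=0$ is not a local minimizer of $q(x^*+tw)$. So $x^*+tw$ cannot be feasible for all small $|t|$. This forces $g(x^*)=0$. It also forces $Bx^*+b\ne0$, since otherwise $g(x^*+tw)=t^2g(x^*+w)\le0$ for all $t$.

The KKT theorem now gives $\lambda^*\ge0$, which is unique because $p\ne0$. By (2.4),

$$w^THw\le q(x^*+w)-q(x^*)<0,$$

so $H\not\succeq0$.

Finally, suppose that $\lambda^*=0$. If $p^Td<0$, then $x^*+td$ is feasible for small $t>0$, and (2.4) gives $d^THd\ge0$. By symmetry and continuity this holds for all $d$, contradicting $H\not\succeq0$. ∎

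## 3. Characterization of the local non-global minimizers.

Let (2.3) hold and let $d^TBd\ne0$. The line through $x^*$ with direction $d$ meets the surface $g=0$ at $x^*$ and at $x^*+s(d)d$, where

$$s(d)=-\frac{2p^Td}{d^TBd}.$$

Indeed, (2.4) gives

$$g\big(x^*+s(d)d\big)=0,\qquad q\big(x^*+s(d)d\big)-q(x^*)=s(d)^2\,d^THd.\tag{3.1}$$

The next lemma is the central step.

**LEMMA 3.1.** *Suppose that Assumption 1 holds and that $x^*$ is a local non-global minimizer of (1.1). Then $H$ is positive definite on $p^\perp$.*

*Proof.* Suppose that $v\in p^\perp$ is nonzero and $v^THv\le0$. Then $v^TBv\ne0$, since otherwise $v^THv=v^TPv>0$. Thus $s$ is continuous near $v$, and $s(v)=0$. By (3.1) and local minimality, there is an open ball $U\subset\mathbb R^n$ around $v$ such that

$$s(d)^2\,d^THd\ge0\qquad\text{for all } d\in U.$$

The function $s$ vanishes only on the hyperplane $p^\perp$. By continuity, $d^THd\ge0$ on all of $U$. Hence $v$ is an unconstrained local minimizer of $d\mapsto d^THd$, with value $0$. By (F), $H\succeq0$, which contradicts Lemma 2.1. ∎

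What remains is linear algebra.

**LEMMA 3.2.** *Let $r\in\mathbb R^n$ be nonzero, and let $G\not\succeq0$ be a symmetric matrix that is positive definite on $r^\perp$. Then $z^TGz<0$ for every nonzero $z$ with $Gz\in\mathrm{span}(r)$. Moreover, $G$ is nonsingular and has exactly one negative eigenvalue.*

*Proof.* For such a $z$ we have $v^TGz=0$ for all $v\in r^\perp$. Thus $z\notin r^\perp$, because $G$ is positive definite there. Every vector can therefore be written as $v+tz$ with $v\in r^\perp$, and

$$(v+tz)^TG(v+tz)=v^TGv+t^2z^TGz.\tag{3.2}$$

Since $G\not\succeq0$, it follows that $z^TGz<0$. In particular, no nonzero $z$ satisfies $Gz=0$. Taking $z=G^{-1}r$ in (3.2) and applying Sylvester's law of inertia gives the last claim. ∎

We can now prove the main theorem.

**THEOREM 3.3** ([5]; strict inequalities from [6])**.** *Suppose that Assumption 1 holds and that $x^*$ is a local non-global minimizer of (1.1). Then $g(x^*)=0$, $\nabla g(x^*)\neq0$, and $x^*$ has a unique Lagrange multiplier $\lambda^*$. The matrix $A+\lambda^*B$ is nonsingular with exactly one negative eigenvalue, $x^*=x(\lambda^*)$, and*

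$$\lambda^*>0,\qquad \lambda^*\in(\ell_2,\ell_1)\cup(u_1,u_2),\qquad \varphi(\lambda^*)=0,\qquad \varphi'(\lambda^*)>0.\tag{3.3}$$

*Proof.* Lemma 2.1 gives the first assertion and $\lambda^*>0$. By Lemmas 2.1 and 3.1, we may apply Lemma 3.2 with $G=H$ and $r=p$. So $H$ is nonsingular with exactly one negative eigenvalue, that is, $\lambda^*\in\mathcal I$. Now (2.3) says that $x^*=x(\lambda^*)$ and $\varphi(\lambda^*)=0$. With $z=H^{-1}p$, formula (2.2) and Lemma 3.2 give $\varphi'(\lambda^*)=-2z^THz>0$. ∎

## 4. Relation to generalized eigenvalue problems.

Let Assumption 1 and (2.3) hold, and let $\mu=t\lambda^*+(1-t)\hat\lambda$ with $0<t\le1$. Then

$$A+\mu B=tH+(1-t)P\succeq tH,\qquad (A+\mu B)x^*+a+\mu b=(\mu-\lambda^*)p.\tag{4.1}$$

These relations give the nonexistence criteria of [5, Theorem 3.5], which we state in contrapositive form.

**COROLLARY 4.1.** *Under the hypotheses of Theorem 3.3, let $\mu=\ell_1$ if $\lambda^*<\ell_1$, and let $\mu=u_1$ if $\lambda^*>u_1$. Then $\mu$ is a simple eigenvalue of the pencil $A+\lambda B$, and $a+\mu b\notin\mathrm{Range}(A+\mu B)$.*

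*Proof.* The eigenvalue is simple because the interval in (3.3) that contains $\lambda^*$ is nonempty. Let $v\ne0$ satisfy $(A+\mu B)v=0$. Since $\mu$ lies strictly between $\lambda^*$ and $\hat\lambda$, the relations (4.1) apply. By the first relation and Lemma 3.1, $A+\mu B$ is positive definite on $p^\perp$, so $p^Tv\ne0$. The second relation gives

$$v^T(a+\mu b)=(\mu-\lambda^*)p^Tv\ne0,$$

whereas $v$ is orthogonal to $\mathrm{Range}(A+\mu B)$. ∎

Next consider the pencil of Adachi and Nakatsukasa [1],

$$
M(\lambda)=\begin{bmatrix}
\beta & b^T & -(a+\lambda b)^T\\
b & B & -(A+\lambda B)\\
-(a+\lambda b) & -(A+\lambda B) & 0
\end{bmatrix}.
$$

**COROLLARY 4.2.** *Under the hypotheses of Theorem 3.3, $\lambda^*$ is a simple root of $\det M(\lambda)$, and the vector with blocks $1$, $x^*$, $H^{-1}p$ is a corresponding eigenvector.*

*Proof.* For $\lambda$ near $\lambda^*$, put $z(\lambda)=(A+\lambda B)^{-1}(Bx(\lambda)+b)$. Direct multiplication gives

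$$M(\lambda)\begin{bmatrix}1\\ x(\lambda)\\ z(\lambda)\end{bmatrix}=\begin{bmatrix}\varphi(\lambda)\\0\\0\end{bmatrix}.$$

Replacing the first column of $M(\lambda)$ by the right-hand side does not change the determinant. This yields the known identity (cf. [1] and [5, Theorem 4.4])

$$\det M(\lambda)=(-1)^n\det(A+\lambda B)^2\,\varphi(\lambda).$$

Both claims now follow from Theorem 3.3. ∎

The shifted pencil of [5, Section 4] is the pencil $M$ of the problem obtained by replacing $q$ with $q+\hat\lambda g$ and substituting $x=x(\hat\lambda)-y$. The secular function of that problem is $\mu\mapsto\varphi(\hat\lambda+\mu)$. The same identity therefore shows that $\lambda^*-\hat\lambda$ is a simple eigenvalue of the shifted pencil.

## 5. Applications.

### 5.1. The number of local non-global minimizers.

Taati and Salahi asked how many local non-global minimizers (1.1) can have. Under Assumption 1, Ai, Zhang and Yuan proved that there are at most two by analyzing a secular function. Lemmas 3.1 and 3.2 let us compare two minimizers directly. Comparisons of objective values at KKT points are familiar for TRS; see, for example, [7].

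**THEOREM 5.1** ([2])**.** *Suppose that Assumption 1 holds. For each of the intervals $(\ell_2,\ell_1)$ and $(u_1,u_2)$, at most one local non-global minimizer of (1.1) has its multiplier in that interval. Consequently, (1.1) has at most two local non-global minimizers.*

*Proof.* Suppose that $x_1\ne x_2$ are local non-global minimizers whose multipliers $\lambda_1,\lambda_2$ lie in the same interval. Number them so that $\lambda_2=t\lambda_1+(1-t)\hat\lambda$ with $0<t\le1$. Put $H_i=A+\lambda_iB$, $p_1=Bx_1+b$ and $d=x_2-x_1$.

Apply (4.1) at $x_1$ with $\mu=\lambda_2$, and use $a+\lambda_2b=-H_2x_2$. This gives

$$H_2\succeq tH_1,\qquad H_2d=(\lambda_1-\lambda_2)p_1 .$$

By Lemma 3.1 at $x_1$, the matrix $H_2$ is positive definite on $p_1^\perp$. By Lemma 2.1, $p_1\neq0$ and $H_2\not\succeq0$. Lemma 3.2 thus gives $d^TH_2d<0$, and hence also $d^TH_1d<0$. Applying (2.4) at each of the two points, we obtain

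$$q(x_2)-q(x_1)=d^TH_1d<0,\qquad q(x_1)-q(x_2)=d^TH_2d<0,$$

which is impossible. The last assertion follows from (3.3). ∎

For TRS we have $B\succ0$, so Assumption 1 holds and $(u_1,u_2)$ is empty. Theorem 5.1 then gives the uniqueness theorem of Martínez [4].

### 5.2. The converse.

The conditions (3.3) are also sufficient (cf. [2, 6]). We include a proof for completeness. It combines the standard second-order sufficiency argument with the global chord argument of [9].

**PROPOSITION 5.2.** *Suppose that Assumption 1 holds and that $\lambda^*$ satisfies (3.3). Then $x^*=x(\lambda^*)$ is a strict local non-global minimizer of (1.1).*

*Proof.* The pair $(x^*,\lambda^*)$ satisfies (2.3). By (2.2), the vector $z=H^{-1}p$ satisfies $p^Tz=z^THz<0$. So $p\neq0$ and $z\notin p^\perp$, and (3.2) holds with $G=H$ and $r=p$. Since $H$ has $n-1$ positive eigenvalues, it is positive definite on $p^\perp$.

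Suppose that there are feasible points $x^*+y_k$ with $0\ne y_k\to0$ and $q(x^*+y_k)\le q(x^*)$. By (2.4),

$$y_k^THy_k\le\lambda^*g(x^*+y_k)\le0 .$$

Since $\lambda^*>0$, we get $g(x^*+y_k)=O(\|y_k\|^2)$, and therefore $p^Ty_k=O(\|y_k\|^2)$. Any limit point $v$ of $y_k/\|y_k\|$ is then a unit vector in $p^\perp$ with $v^THv\le0$, a contradiction. Thus $x^*$ is a strict local minimizer.

Finally, $B\ne0$ because $H\ne P$. Hence $(p^Td)(d^TBd)$ is a nonzero polynomial in $d$, and it is nonzero at some point of the nonempty open set $\{d: d^THd<0\}$. For this $d$, (3.1) gives a feasible point with a smaller objective value than $x^*$. ∎

## 6. Conclusions.

When $A+\hat\lambda B\succ0$ for some real $\hat\lambda$, the characterization of the local non-global minimizers of (1.1) follows from the first-order conditions, the chord identity (3.1) and the decomposition (3.2). Under the same assumption, these tools also give the nonexistence criteria, the eigenvalue description of the multiplier, the bound of two on the number of such minimizers, and the converse of the characterization.
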